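\documentclass[]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\T}{\mathrm{T}}
\newcommand{\MS}{(\mathcal{MS})}
\newcommand{\MSt}{(\widetilde{\mathcal{MS}})}
\newcommand{\ti}[1]{\tilde{#1}}
\newcommand{\sy}[2]{\langle #1:#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\spn}[1]{\mathrm{span}\left\{#1\right\}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Topological rigidity and feedback characterization of generic underactuated mechanical control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We ask whether the mechanical structure of an underactuated control system is determined by its trajectories. We call a mechanical system rigid if the iterated symmetric products of its control vector fields satisfy certain rank conditions on a dense set of configurations. Generic mechanical systems, and generic Lagrangian ones, are rigid. We prove that every homeomorphism matching the time-parametrized trajectories of a rigid system with those of another mechanical system is locally the lift of a $C^1$ change of configurations. Where the rank conditions hold, it is smooth and defines a mechanical feedback transformation. We then give necessary and sufficient conditions, in terms of Lie brackets, for a control-affine system to be feedback equivalent to a rigid mechanical system, either around a state of zero velocity or globally. Examples illustrate the results and show that rigidity cannot be replaced by geodesic accessibility.

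\section{Introduction}

In this paper, we compare two ways of transforming a mechanical control system. Regarded as a control-affine system
\begin{align}
\label{eq:cs}
\dot z=F(z)+\sum_{r=1}^m G_r(z)u_r,\qquad z\in Z,
\end{align}
it admits all changes of state coordinates and all invertible feedbacks $u=\alpha(z)+\beta(z)\ti u$. Regarded as a mechanical system, it admits only changes of configuration coordinates and feedbacks quadratic in the velocities. Nowicki and Respondek studied linearization \cite{tac} and input-output linearization and decoupling \cite{io} under the second group, and found that it imposes conditions absent from the classical theory. We examine this gap for systems that need not be linearizable, through the following questions:
\begin{enumerate}[Q1.]
\item When must a feedback equivalence between two mechanical systems be mechanical?
\item Is anything gained by transformations that are merely continuous, or that involve derivatives of the controls?
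\item Given a system \eqref{eq:cs}, in arbitrary coordinates and after an arbitrary feedback, how can one decide whether it is mechanical and find its configurations?
\item If feedback splits a mechanical system into non-interacting subsystems, are they mechanical?
\end{enumerate}

The closest earlier result is due to Ricardo and Respondek \cite{rr}. They characterized the systems that are equivalent, by a change of state alone, to a geodesically accessible mechanical system, and proved that the mechanical structure is then unique. Their construction iterates the brackets $[G_r,[F,G_s]]$, whose span is not preserved by feedback. In fact uniqueness fails in that class once feedback is allowed (Example 1). Concerning continuous transformations, Baratchart and Pomet \cite{bp} showed that a topologically linearizable system is smoothly linearizable away from singularities. We are not aware of a corresponding result for nonlinear mechanical models.

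We answer Q1--Q4 for \emph{rigid} systems (Definition \ref{def:rigid}), which are generic for any number $n$ of degrees of freedom and any number $1\le m<n$ of controls. For them, every time-preserving topological equivalence is locally a point transformation, and it is smooth on an open dense set (Theorem \ref{thm:top}). Dynamic equivalences are mechanical too, provided that the first symmetric products of both systems are anisotropic (Corollary \ref{cor:dyn}). Rigid systems can be recognized by a finite bracket computation around states of zero velocity (Theorem \ref{thm:rec}), and around such states all their decompositions into products are mechanical (Corollary \ref{cor:dec}). The mechanically linearizable systems of \cite{tac,io} are not rigid, so our results are complementary to those.

The idea is as follows. After the actuated velocities are factored out, the admissible velocities of a mechanical system form a paraboloid, in general of high codimension. If its axis is determined by its affine geometry, the axis reveals further velocity directions, which can be factored out in turn. Systems on surfaces whose admissible velocities form conics were studied by Schmoderer and Respondek \cite{sr}, and the cubic form with which we compute the axis comes from affine differential geometry \cite{ns}.

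Section \ref{sec:PF} defines the equivalences. Section \ref{sec:MS} recalls the symmetric product and introduces rigidity. Section \ref{sec:main} contains the main results and Section \ref{sec:ex} the examples. Genericity is proved in the Appendix.

\section{Problem formulation}
\label{sec:PF}

Unless stated otherwise, all objects are $C^\infty$-smooth, and the control vector fields of each system are pointwise independent. For \eqref{eq:cs} we put $\cG=\spn{G_1,\ldots,G_m}$. As in \cite{io}, a mechanical control system on an $n$-dimensional configuration manifold $Q$ is a system on $\T Q$ of the form
\begin{align}
\dot x=v,\qquad \dot v=-\Gamma(x)(v,v)+e(x)+\sum_{r=1}^m g_r(x)u_r,
\tag{$\mathcal{MS}$}
\end{align}
where $\Gamma$ denotes the Christoffel symbols of a symmetric affine connection $\nabla$, and $e,g_1,\ldots,g_m$ are vector fields on $Q$. Its drift on $\T Q$ is denoted by $F$. Objects attached to a second system carry a tilde.

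A \emph{feedback equivalence} is a diffeomorphism between open sets of states that maps $F+\cG$ onto $\ti F+\ti\cG$. A \emph{mechanical feedback transformation}, shortly MF-transformation, has the form
\begin{align}
\label{eq:MF}
\ti x=\phi(x),\qquad \ti v=d\phi(x)v,\qquad u=\gamma(x)(v,v)+\alpha(x)+\beta(x)\ti u,
\end{align}
with $\phi$ a diffeomorphism and $\beta$ invertible.

To define a much weaker equivalence, we eliminate the controls. If a one-form $\omega$ annihilates $g_1,\ldots,g_m$, then along trajectories
\begin{align}
\label{eq:motion}
\dot x=v,\qquad \frac{d}{dt}\,\omega(v)=(\nabla_v\omega)(v)+\omega(e).
\end{align}
A \emph{motion} is a continuous curve $(x(t),v(t))$ such that, for every such $\omega$, the functions $x$ and $\omega(v)$ are of class $C^1$ and satisfy \eqref{eq:motion}. All trajectories with locally integrable controls are motions. The smooth motions are exactly the trajectories with smooth controls.

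\begin{definition}
A topological equivalence of $\MS$ and $\MSt$ is a homeomorphism $\Phi:O\to\ti O$ between open subsets of $\T Q$ and $\T\ti Q$ such that $\Phi$ and $\Phi^{-1}$ send smooth motions to motions, with the same time parameter.
\end{definition}

Every MF-transformation is a feedback equivalence, and every feedback equivalence is a topological one. Our first problem is to reverse these implications. The second is to decide whether \eqref{eq:cs} is feedback equivalent to a mechanical system.

\medskip
\textbf{Example 1:} For $c\in\mathbb R$, consider the two systems given by $\ddot x_1=u_1$, $\ddot x_2=u_2$ and, respectively,
\begin{align}
\label{eq:ex1}
\ddot x_3=\dot x_1^2+c\,\dot x_2^2+x_2(1+\dot x_3^2),
\qquad\qquad
\ddot x_3=\dot x_1^2+c\,\dot x_2^2+x_2 .
\end{align}
They are nowhere MF-equivalent. Indeed, an MF-transformation from the first to the second preserves $\ker dx_3$, so $\ti x_3=k(x_3)$ with $k'\ne0$. The quadratic terms of $\ddot{\ti x}_3$ then give
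\[
d\ti x_1^2+c\,d\ti x_2^2=k'(dx_1^2+c\,dx_2^2)+(k'x_2+k'')\,dx_3^2,
\]
and the two sides have different ranks on a dense set. For $c=0$, however, the systems are feedback equivalent: replace $x_2$ by $x_2(1+v_3^2)$ and $v_2$ by the time derivative of that function.

\section{Mechanical control systems and their symmetric products}
\label{sec:MS}

The symmetric product of vector fields on $Q$ is $\sy XY=\nabla_XY+\nabla_YX$, see \cite{crouch,bullo}. For the vertical lifts $X^V=X^i\partial/\partial v^i$ one has
\begin{align}
\label{eq:lift}
[X^V,Y^V]=0,\qquad [X^V,[F,Y^V]]=\sy XY^V,
\end{align}
and $[F,Y^V]$ projects to $-Y$ on $Q$. Define
\[
E_0=\spn{g_1,\ldots,g_m},\qquad E_{j+1}=E_j+\spn{\sy XY:\ X,Y\in E_j}.
\]
On an open dense set of \emph{regular} points all these distributions have locally constant rank. There the symmetric product induces symmetric tensors
\[
S_j:E_j\times E_j\to E_{j+1}/E_j,\qquad S_j(X,Y)=\sy XY \bmod E_j .
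\]
The tensor $S_0$, with values in $\T Q/E_0$, is defined at all points. The system is geodesically accessible if $E_j=\T Q$ for some $j$.

\begin{definition}
\label{def:rigid}
Let $S:W\times W\to U$ be a symmetric bilinear map whose values span $U$. We call $S$ rigid if $U\neq0$ and the only linear map $\tau:U\to W$ satisfying
\begin{align}
\label{eq:rigid}
S\big(w,\tau S(w,w)\big)=0\qquad\text{for all } w\in W
\end{align}
is $\tau=0$. A system $\MS$ with $m<n$ is rigid at a regular point $x$ if, for some $\kappa\geq1$, the maps $S_0,\ldots,S_{\kappa-1}$ are rigid at $x$ and $E_\kappa(x)=\T_xQ$. It is called rigid if such points are dense in $Q$.
\end{definition}

Equation \eqref{eq:rigid} is linear in $\tau$. Hence rigidity at $x$ is a rank condition, it holds on an open set, and it does not involve $e$.

\begin{lemma}
\label{lem:alg}
Let $S$ be as above, with $U\neq 0$.
\begin{enumerate}[(a)]
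\item If $S$ is rigid, then it is nondegenerate: $S(w_0,\cdot)=0$ implies $w_0=0$.
\item If $\dim U=1$ and $S$ is nondegenerate, then $S$ is rigid.
\item If $S(w_0,\cdot)$ is injective for some $w_0$, then $S$ is rigid.
\item A direct sum of rigid maps is rigid.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any $\tau$ with values in $\mathbb Rw_0$ solves \eqref{eq:rigid}. (b) The equation reads $S(w,w)\,S(w,\tau(1))=0$, so $S(\cdot,\tau(1))=0$. (c) The map $S(w,\cdot)$ is injective for a dense set of $w$, so $\tau S(w,w)\equiv0$. (d) For $S'\oplus S''$, the first component of \eqref{eq:rigid} is
\[
S'\big(w',\tau_{11}S'(w',w')\big)+S'\big(w',\tau_{12}S''(w'',w'')\big)=0 .
\]
The two terms have different degrees in $w'$. Thus $\tau_{11}=0$ by rigidity and $\tau_{12}=0$ by (a). The second component is treated in the same way.
\end{proof}

In particular, for $m=n-1$ rigidity at a point means that the scalar form $S_0$ is nondegenerate there.

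\begin{proposition}
\label{prop:gen}
Let $1\le m<n$ and let $Q\subset\mathbb R^n$ be open. Rigid systems contain a residual subset, for the Whitney $C^\infty$ topology, of each of the following classes:
\begin{enumerate}[(i)]
\item all systems $\MS$ on $Q$ with $m$ controls;
\item the Lagrangian systems with $\mathcal L=\frac12\dot x^TM(x)\dot x-V(x)$, $M>0$, whose controls are the generalized forces of $x^1,\ldots,x^m$.
\end{enumerate}
\end{proposition}

We now describe the paraboloids mentioned in the Introduction. Near a regular point, fix $j$ and write $E=E_j$, $S=S_j$, $U=E_{j+1}/E_j$. Let $\pi:\T Q\to P=\T Q/E$ be the projection and put $f=d\pi\circ F$. If $\omega=(\omega^a)$ is a frame of the annihilator of $E$, then
\[
\pi(x,v)=\big(x,\omega(v)\big),\qquad f(x,v)=\big(v,\ (\nabla_v\omega)(v)+\omega(e)\big).
\]
By \eqref{eq:motion}, along any motion $z(t)$ the curve $\pi(z(t))$ is $C^1$ with velocity $f(z(t))$. Regard $U$ as a distribution on $P$ tangent to the fibers of $P\to Q$. Since $(\nabla_w\omega)(w)=-\frac12\omega(\sy ww)$ for $w\in E$, we obtain
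\begin{align}
\label{eq:par}
f(z+w)=f(z)+J_zw-\tfrac12S(w,w),\qquad z\in\T_xQ,\quad w\in E(x),
\end{align}
where $J_z$ is linear and the $x$-component of $J_zw$ is $w$. So $f$ maps each fiber of $\pi$ onto a paraboloid with axis $U$.

\section{Main results}
\label{sec:main}

\subsection{Topological rigidity}

\begin{theorem}
\label{thm:top}
Let $\MS$ be rigid, let $\MSt$ be any mechanical system, and let $\Phi:O\to\ti O$ be a topological equivalence between them. Then:
\begin{enumerate}[(i)]
\item around every point of $O$ we have $\Phi(x,v)=(\phi(x),d\phi(x)v)$, where $\phi$ is a $C^1$-diffeomorphism;
\item $\phi$ is smooth around every point at which $\MS$ is rigid;
\item wherever $\phi$ is smooth, it defines an MF-transformation of $\MS$ into $\MSt$.
\end{enumerate}
In particular, every feedback equivalence between $\MS$ and $\MSt$ is locally an MF-transformation.
\end{theorem}

\begin{remark}
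The sets $O$ and $\ti O$ may be arbitrarily small and need not contain states of zero velocity. If the systems have configuration outputs, as in \cite{io}, and $\Phi$ preserves them, then so does $\phi$.
\end{remark}

\begin{remark}
Take $\MSt$ Lagrangian. The theorem says that if some feedback and some change of state turn a rigid system into a system with a Lagrangian of the form kinetic minus potential energy, then this transformation is locally of the form \eqref{eq:MF}. Mixing positions with velocities gives no additional freedom for such energy shaping.
\end{remark}

\textbf{Example 1 (cont.):} Both systems \eqref{eq:ex1} are geodesically accessible, with $S_0$ proportional to $w_1^2+cw_2^2$. For $c\ne0$ they are rigid everywhere, hence not even topologically equivalent. The case $c=0$ shows that geodesic accessibility does not suffice in Theorem \ref{thm:top}.

\medskip
Since $\Phi$ is only continuous, we differentiate it weakly, that is, in the sense of Schwartz distributions. We use the following fact.
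\begin{itemize}
\item[(W)] For a smooth vector field $X$ and continuous functions $\varphi,\chi$, we have $X\varphi=\chi$ weakly if and only if $\varphi$ has derivative $\chi$ along every integral curve of $X$.
\end{itemize}
Indeed, if $\gamma_t$ is the flow of $X$, both statements are equivalent to $\varphi\circ\gamma_t-\varphi=\int_0^t\chi\circ\gamma_s\,ds$.

Let $E\supset E_0$ and $\ti E\supset\ti E_0$ be subbundles, with $\pi,f$ and $\ti\pi,\ti f$ defined as in Section \ref{sec:MS}. Choose coordinates $(\xi,w)$ on $\T Q$, where $\xi$ are coordinates on $P$ and $w$ are linear in $v$. Then
\[
f(\xi,w)=\sum_{|\alpha|\le2}w^\alpha X_\alpha(\xi)
\]
for some smooth vector fields $X_\alpha$ on $P$.

\begin{lemma}
\label{lem:weak}
Let $\Phi$ be a topological equivalence such that locally $\ti\pi\circ\Phi=\psi\circ\pi$, with $\psi$ continuous. Then the weak derivatives $X_\alpha\psi$ are continuous, and
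\begin{align}
\label{eq:weak}
\ti f(\Phi(\xi,w))=\sum_{|\alpha|\le2}w^\alpha\,(X_\alpha\psi)(\xi).
\end{align}
\end{lemma}

\begin{proof}
The integral curves of $F$ are smooth motions, so their images are motions. By (W), $F(\psi\circ\pi)=\ti f\circ\Phi$ weakly. As $\psi\circ\pi$ does not depend on $w$, this is \eqref{eq:weak} in the weak sense on a product neighborhood. Pair it with test functions $\theta_\beta(w)$ such that $\int w^\alpha\theta_\beta\,dw=\delta_{\alpha\beta}$ for $|\alpha|,|\beta|\le2$. This gives $X_\beta\psi=\int\ti f(\Phi(\cdot,w))\theta_\beta(w)\,dw$, which is continuous. Hence \eqref{eq:weak} holds pointwise.
\end{proof}

Write $\pi_j,\ti\pi_j$ for the projections associated with $E_j,\ti E_j$. We say that $\Phi$ is \emph{$j$-fibered} if $\ti\pi_j\circ\Phi$ is locally constant on the fibers of $\pi_j$, and $\pi_j\circ\Phi^{-1}$ is locally constant on the fibers of $\ti\pi_j$.

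\begin{lemma}
\label{lem:step}
Let $\Phi$ be a $j$-fibered topological equivalence between sets lying over regular points, and let $S_j$ be rigid at these points. Then $\Phi$ is $(j+1)$-fibered.
\end{lemma}

\begin{proof}
We drop the index $j$ and write locally $\ti\pi\circ\Phi=\psi\circ\pi$. By \eqref{eq:par}, the fields $X_\alpha$ with $|\alpha|=1,2$ span the distribution $\mathcal D=J_zE\oplus U$ on $P$, which has constant rank. By Lemma \ref{lem:weak}, $X\psi$ is continuous for every smooth section $X$ of $\mathcal D$. It is linear in $X$ over smooth functions, so $X\psi=LX$ for a continuous bundle map $L:\mathcal D\to\T\ti P$.

Fix $z$. For small $w\in E(x)$ write $\Phi(z+w)=\Phi(z)+\ti w$, with $\ti w\in\ti E$. Then \eqref{eq:par} and \eqref{eq:weak} give
\begin{align}
\label{eq:aff}
\ti J\ti w-\tfrac12\ti S(\ti w,\ti w)=LJw-\tfrac12LS(w,w).
\end{align}
Taking $\ti x$-components, we get $\ti w=Aw+TS(w,w)$ with $A$ and $T$ linear. Both have values in $\ti E$, because $\ti w$ does. The same argument for $\Phi^{-1}$ shows that $w\mapsto\ti w$ has a smooth inverse. Thus $A:E\to\ti E$ is invertible, and we can write $T=A\tau$ with $\tau:U\to E$.

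Substitute $\ti w$ into \eqref{eq:aff}. The terms of degree two and three in $w$ give
\begin{align}
\label{eq:23}
\ti S(Aw,Aw)=NS(w,w),\qquad \ti S\big(Aw,A\tau S(w,w)\big)=0,
\end{align}
where $N=L|_U+2\ti JA\tau$. By the first identity, $N$ maps $U$ onto $\ti U$. Interchanging the systems gives a surjection $\ti U\to U$, so $N$ is an isomorphism and $\ti S$ is rigid too. Polarizing the first identity and inserting it in the second yields $NS(w,\tau S(w,w))=0$. Hence $\tau=0$, and therefore $L(U)=N(U)=\ti U$.

Now let $Y$ be a smooth section of $U$. By (W), $\psi$ sends the integral curves of $Y$ to $C^1$ curves tangent to $\ti U$. The leaves of $U$ and $\ti U$ are the fibers of $P\to\T Q/E_{j+1}$ and $\ti P\to\T\ti Q/\ti E_{j+1}$. So $\ti\pi_{j+1}\circ\Phi$ is locally constant on the fibers of $\pi_{j+1}$. Since $\ti S$ is rigid, the same applies to $\Phi^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
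\emph{Step 1: $\Phi$ is $0$-fibered.} Let $z'=z+\sum c_rg_r(x)$, with the segment $[z,z']$ contained in $O$. Starting from $z$, apply the control $u=c/\varepsilon$ on $[0,\varepsilon]$. In the time $t/\varepsilon$ this is the flow of $\varepsilon F+\sum c_rg_r^V$, so the trajectories converge uniformly to the segment as $\varepsilon\to0$. Their images are motions of duration $\varepsilon$ in a fixed compact set, along which $\ti\pi_0$ has bounded speed. In the limit, $\ti\pi_0(\Phi(z))=\ti\pi_0(\Phi(z'))$. The same holds for $\Phi^{-1}$.

\emph{Step 2: proof of (i).} Shrink $O$ to a product $O_x\times O_v$ of coordinate balls, and let $\ti x(x,v)$ be the configuration of $\Phi(x,v)$. Let $O^*$ consist of the points $(x,v)$ such that $\MS$ is rigid at $x$ and $\ti x(x,v)$ is regular for $\MSt$. It is open and dense, because $\Phi$ is a homeomorphism. By Step 1 and Lemma \ref{lem:step}, $\Phi$ is $\kappa$-fibered near each point of $O^*$, where $E_\kappa=\T Q$. Thus $\ti x$ is locally independent of $v$ on $O^*$.

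For $(x,v)\in O^*$, consider the set of $v'\in O_v$ with $\ti x(x,v')=\ti x(x,v)$. It is closed. All the corresponding points $(x,v')$ lie in $O^*$, so it is also open, and equals $O_v$. This holds for a dense set of $x$, and by continuity $\ti x=\phi(x)$ on all of $O$.

Lemma \ref{lem:weak}, applied with $E=\T Q$ and $\ti E=\T\ti Q$, shows that $\phi$ is $C^1$ and that $\ti v=d\phi(x)v$. Since $\Phi$ is injective, so is $d\phi(x)$. The dimensions agree by invariance of domain. This proves (i).

\emph{Step 3: proof of (ii).} Let $\omega,\ti\omega$ be columns of one-forms giving frames of the annihilators of $E_0,\ti E_0$. Let $K,\ti K$ be the symmetric parts of $\nabla\omega,\ti\nabla\ti\omega$. By Step 1, $d\phi(E_0)=\ti E_0$, so
\begin{align}
\label{eq:s1}
\phi^*\ti\omega=R\,\omega
\end{align}
for a continuous invertible matrix $R(x)$. Apply (W) to the field $F$ and the function $\ti\omega(\ti v)\circ\Phi=R(x)\omega(v)$. Using \eqref{eq:motion} and comparing the terms quadratic in $v$, we get, weakly,
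\begin{align}
\label{eq:s2}
\phi^*\ti K=RK+dR\odot\omega,
\end{align}
where $\odot$ is the symmetrized tensor product. So the symmetric part of $dR\otimes\omega$ is continuous. The identity $d\phi^*\ti\omega=\phi^*d\ti\omega$ holds weakly for $C^1$ maps, by smooth approximation. Hence \eqref{eq:s1} gives $dR\wedge\omega=\phi^*d\ti\omega-R\,d\omega$, and the skew part is continuous as well. The components of $\omega$ being independent, $R$ is of class $C^1$.

Thus $(\phi,R)$ is a $C^1$ solution of the smooth first-order system \eqref{eq:s1}--\eqref{eq:s2}. The symbol of its linearization at a covector $\eta\neq0$ is
\[
(a,H)\longmapsto\Big(\ti\omega(a)\,\eta,\ \ \eta\odot\big(2\ti K(a,d\phi\,\cdot)-H\omega\big)\Big),
\]
where $a\in\T\ti Q$ and $H$ is a matrix. Suppose that it vanishes. Then $a=d\phi\,a_0$ with $a_0\in E_0$, and $2\ti K(a,d\phi\,\cdot)=H\omega$. Restricting to $E_0$ and using \eqref{eq:s2}, we find $K(a_0,w)=0$ for all $w\in E_0$, that is, $S_0(a_0,\cdot)=0$. At a point of rigidity, Lemma \ref{lem:alg}(a) gives $a=0$, and then $H=0$. The symbol is therefore injective, and $\phi$ is smooth near that point by the regularity theorem recalled in the Appendix.

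\emph{Step 4: proof of (iii).} Where $\phi$ is smooth, pull $\MSt$ back to a mechanical system $(\Gamma',e',g')$ on $Q$. It has the same smooth motions as $\MS$. So the $g'_r$ span $E_0$, and $(\Gamma-\Gamma')(v,v)+e'-e\in E_0$ for $v$ in an open set. Both $\Gamma-\Gamma'$ and $e'-e$ thus take values in $E_0$, which defines $\gamma$, $\alpha$ and $\beta$ in \eqref{eq:MF}.
\end{proof}

A \emph{dynamic equivalence} (endogenous, or Lie--B\"acklund, see \cite{flmr}) is a pair of mutually inverse maps between open sets of infinite jets $(z,u,\dot u,\ldots)$ that commute with time differentiation. Each of their components is locally a smooth function of finitely many variables. We call $\MS$ \emph{anisotropic} if $S_0(w,w)\neq0$ for all nonzero $w\in E_0$. For $2m\le n$ this is a generic condition at a point, since $m$ generic quadratic forms in $m$ variables have no common nontrivial zero.

\begin{corollary}
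\label{cor:dyn}
Let $\MS$ and $\MSt$ be anisotropic, and let $\MS$ be rigid. Then every dynamic equivalence between them is locally induced by an MF-transformation.
\end{corollary}

\begin{proof}
We use the ruled manifold argument of \cite{sluis,rouchon,pomet}. Take $E=E_0$, with coordinates $(\xi,w,\dot w,\ldots)$ on the jet space. Locally $\ti\xi=\psi(\xi,w,\ldots,w^{(k)})$ for some $k\ge0$. Suppose $\partial\psi/\partial w^{(k)}\ne0$ somewhere. Varying $w^{(k+1)}$ then fixes $\ti\xi$ and moves its time derivative along a nontrivial segment, which lies in the paraboloid \eqref{eq:par} of $\MSt$. The $\ti x$-component $\ti w$ of its direction is nonzero and satisfies $\ti S_0(\ti w,\ti w)=0$, a contradiction.

Descending on $k$, we get $\ti\xi=\psi(\xi)$. Hence $\ti x$ and $\ti v=\dot{\ti x}$ are functions of $(x,v)$. By symmetry, they define a local diffeomorphism $\Phi$. We have $d\Phi(F+\sum u_rg_r^V)\in\ti F+\ti\cG$ for $u$ in an open set, hence for all $u$, and likewise for $\Phi^{-1}$. So $\Phi$ is a feedback equivalence and Theorem \ref{thm:top} applies.
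\end{proof}

\subsection{Feedback equivalence to a mechanical system}

Consider now a general system \eqref{eq:cs} with $\dim Z=2n$ and $m<n$. We compute the axis of the paraboloid without knowing the mechanical coordinates.

Let $\cE\supset\cG$ be an involutive distribution, and put
\[
\cE^1=\cE+[F,\cE],\qquad \cE^2=\cE^1+[\cE,\cE^1].
\]
Assume that the three ranks are constant and that $\operatorname{rank}\cE^1=2\operatorname{rank}\cE$. Then $Y\mapsto[F,Y]$ is a bundle isomorphism $\cE\to\cE^1/\cE$. The formula
\[
B(X,Y)=[X,[F,Y]]\bmod\cE^1,\qquad X,Y\in\cE,
\]
defines a tensor whose values span $\cE^2/\cE^1$. It is symmetric by the Jacobi identity.

A \emph{transversal} is a distribution $\cU$ with $\cU\cap\cE^1=\cE$ and $\cU+\cE^1=\cE^2$. It determines a unique decomposition
\[
[X,[F,Y]]=[F,D_XY]+B_\cU(X,Y)\mod\cE,\qquad D_XY\in\cE,\quad B_\cU(X,Y)\in\cU/\cE .
\]
By the Leibniz rule, $D$ is a connection on the leaves of $\cE$, and $B_\cU$ is a tensor lifting $B$. Define the cubic tensor
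\[
C_\cU(X,Y,W)=[X,B_\cU(Y,W)]-B(D_XY,W)-B(Y,D_XW)\mod\cE^1 .
\]
The other transversals $\cU'$ correspond to the bundle maps $\tau:\cE^2/\cE^1\to\cE$, through $B_{\cU'}=B_\cU+[F,\tau B]$ and $D'=D-\tau B$. Substitution gives
\begin{align}
\label{eq:cubic}
(C_{\cU'}-C_\cU)(X,Y,W)=B(X,\tau B(Y,W))+B(Y,\tau B(W,X))+B(W,\tau B(X,Y)).
\end{align}
Hence $C_{\cU'}=0$ is a system of linear algebraic equations for $\tau$. If $B$ is rigid, it has at most one solution, which is then smooth.

\begin{definition}
If the assumptions above hold, $B$ is rigid, and a transversal with vanishing cubic tensor exists, we call it the axis $\cE^+$ of $\cE$. The axis sequence of \eqref{eq:cs} is $\cV_0=\cG$, $\cV_{j+1}=\cV_j^+$, continued as long as it is defined.
\end{definition}

Since $\cG\subset\cE$ and $\cE$ is involutive, feedback does not change $[F,Y]\bmod\cE$. The axis sequence is therefore feedback invariant.

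\begin{lemma}
\label{lem:axis}
Over a regular point of $\MS$, the axis sequence reaches rank $n$ if and only if $\MS$ is rigid at that point. In that case $\cV_j=E_j^V$.
\end{lemma}

\begin{proof}
We have $\cV_0=E_0^V$. Let $\cE=E_j^V$. It is involutive, $\cE^1$ has twice its rank, and the vertical vectors of $\cE^1$ are those of $\cE$. By \eqref{eq:lift}, $B$ is isomorphic to $S_j$ and $E_{j+1}^V$ is a transversal. For this transversal $D_{X^V}Y^V=0$, and its cubic tensor vanishes because vertical lifts commute. So $\cE^+$ is defined exactly when $S_j$ is rigid, and then equals $E_{j+1}^V$.
\end{proof}

\begin{theorem}
\label{thm:rec}
System \eqref{eq:cs}, with $\dim Z=2n$ and $m<n$, is locally around $z_0$ feedback equivalent to a rigid mechanical system, with $z_0$ corresponding to a state of zero velocity, if and only if in a neighborhood of $z_0$
\begin{itemize}
\item[(FM1)] the axis sequence reaches rank $n$ on an open dense set, and its last term is the restriction of a smooth distribution $\cV$ of rank $n$;
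\item[(FM2)] $\cV$ is involutive and $\cV+[F,\cV]=\T Z$;
\item[(FM3)] the unique vector field $\Delta\in\cV$ with $[\Delta,F]=F\bmod\cV$ satisfies
\[
[\Delta,\cG]\subset\cG,\qquad [\Delta,[\Delta,F]]=F\bmod\cG;
\]
\item[(FM4)] $F(z_0)\in\cV(z_0)$.
\end{itemize}
The configurations are then the first integrals of $\cV$, and the mechanical system is unique up to MF-transformations.
\end{theorem}

\begin{remark}
The axis sequence has at most $n-m$ steps. It is computed, and (FM2)--(FM4) are tested, by brackets and linear algebra. The extension required in (FM1) is needed only if the sequence does not reach rank $n$ around $z_0$ itself. By Lemma \ref{lem:axis}, once the sequence reaches rank $n$ on a dense set, any mechanical system equivalent to \eqref{eq:cs} is automatically rigid.
\end{remark}

\begin{proof}
Necessity. The conditions are feedback invariant, so we check them for a rigid $\MS$. By Lemma \ref{lem:axis}, $\cV$ is the vertical distribution, which gives (FM1), (FM2) and (FM4). We have $\Delta=v^i\partial/\partial v^i$. The operator $[\Delta,\cdot]$ fixes the geodesic part of $F$ and changes the sign of $e^V$ and $g_r^V$. This gives (FM3).

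Sufficiency. By continuity $\cG\subset\cV$. Let $x^1,\ldots,x^n$ be independent first integrals of $\cV$ and set $v^i=L_Fx^i$, as is standard for second-order equations, cf.\ \cite{mc}. For $X\in\cV$ we have $L_Xv^i=L_{[X,F]}x^i$. So (FM2) implies that $(x,v)$ are coordinates, and (FM4) gives $v(z_0)=0$. In these coordinates
\[
F=v^i\frac{\partial}{\partial x^i}+a^i(x,v)\frac{\partial}{\partial v^i},\qquad \Delta=v^i\frac{\partial}{\partial v^i}.
\]
Work on a product of balls. By the first part of (FM3), the subspace $\cG(x,\lambda v)\subset\mathbb R^n$ does not depend on $\lambda\in(0,1]$. Letting $\lambda\to0$, we see that it is spanned by the vectors $g_r(x)=G_r(x,0)$.

Let $\omega(x)$ annihilate the $g_r$, and put $b=\omega(a)$. Since $[\Delta,a^i\partial/\partial v^i]=((L_\Delta-1)a^i)\,\partial/\partial v^i$, the second part of (FM3) reads $L_\Delta(L_\Delta-2)b=0$. Thus $b(x,\lambda v)$ is a linear combination of $1$ and $\lambda^2$. Differentiating at $\lambda=0$ gives
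\[
b(x,v)=b(x,0)+\tfrac12\,\partial_v^2b(x,0)(v,v).
\]
Set $e=a(x,0)$ and $\Gamma=-\frac12\partial_v^2a(x,0)$. Then $a+\Gamma(v,v)-e$ belongs to $\cG$, and a feedback brings the system to the form $\MS$. So far we have used only $\cG\subset\cV$ and (FM2)--(FM4). By (FM1) and Lemma \ref{lem:axis} the resulting system is rigid. Uniqueness follows from Theorem \ref{thm:top}.
\end{proof}

Because $\cV$ and $\Delta$ are canonical, the theorem has a global form. Recovering a vector bundle from its Liouville field, as below, goes back to Nagano \cite{nagano}.

\begin{corollary}
\label{cor:glob}
System \eqref{eq:cs} is feedback equivalent to a rigid mechanical system by a global diffeomorphism $Z\to\T Q$ if and only if (FM1)--(FM3) hold on $Z$, the field $\Delta$ is complete, and all its integral curves converge as $t\to-\infty$.
\end{corollary}

\begin{proof}
Necessity is clear. Conversely, let $Q$ be the zero set of $\Delta$ and $\delta_t$ its flow. Condition (FM4) holds at the points of $Q$. Around them we thus have the charts $(x,v)$ above, in which $Q=\{v=0\}$. Put $q(z)=\lim_{t\to-\infty}\delta_t(z)\in Q$. Locally $q=x\circ\delta_t$ for $t$ sufficiently negative, so $q$ is a submersion with $\ker dq=\cV$.

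Define $\Psi=dq\circ F:Z\to\T Q$. Near $Q$ it is the map $(x,v)$, and $[\Delta,F]=F\bmod\cV$ gives $\Psi(\delta_tz)=e^t\Psi(z)$. By completeness, $\Psi$ is a diffeomorphism. The preceding proof now applies on entire fibers. The objects $g_r,e,\Gamma$ agree on overlapping charts of $Q$, because a change of chart acts linearly on $v$ and adds only a quadratic term to the transformed $a$.
\end{proof}

The product of two systems \eqref{eq:cs} is the pair of them, with separate states and separate controls.

\begin{corollary}
\label{cor:dec}
Suppose that, around a state of zero velocity, a rigid mechanical system is feedback equivalent to a product of two control-affine systems. Then each factor is locally feedback equivalent to a mechanical system, and the original system is locally MF-equivalent to the product of these two.
\end{corollary}

\begin{proof}
Work on the product $Z'\times Z''$, near a point $(z_0',z_0'')$ where the axis sequence reaches rank $n$. We claim that each $\cV_j$ is a product of distributions on the factors. This holds for $\cG$. If it holds for $\cE=\cV_j$, then $B=B'\oplus B''$, and a product transversal has cubic tensor $C'\oplus C''$. Let $\tau$ be the map that turns this transversal into the axis. Restricting \eqref{eq:cubic} to each factor shows that $\tau_{11}(z',z_0'')\oplus\tau_{22}(z_0',z'')$ solves the same equations. By uniqueness it equals $\tau$, which proves the claim.

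By continuity $\cV$ is a product on the whole neighborhood. Then so is $\Delta$, and each factor satisfies $\cG\subset\cV$ and (FM2)--(FM4). By the sufficiency proof of Theorem \ref{thm:rec}, both factors are feedback equivalent to mechanical systems. The last assertion follows from Theorem \ref{thm:top}.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{The pendulum on a cart and the PVTOL aircraft}

For a pendulum of length $l$ on a driven cart with position $p$, the unactuated equation is $l\ddot\theta+\ddot p\cos\theta=a\sin\theta$, where $a$ is the gravitational constant. With $\omega=l\,d\theta+\cos\theta\,dp$, the quadratic term in \eqref{eq:motion} is $-\dot p\,\dot\theta\sin\theta$. On $\ker\omega$ it equals $\dot p^2\sin\theta\cos\theta/l$. The system is thus rigid and anisotropic wherever $\sin2\theta\ne0$. These points are dense, so all its feedback equivalences with mechanical systems are locally mechanical, also around the upright position.

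The PVTOL aircraft is given by
\[
\ddot p_1=-u_1\sin\theta+\varepsilon u_2\cos\theta,\qquad
\ddot p_2=u_1\cos\theta+\varepsilon u_2\sin\theta-a,\qquad \ddot\theta=u_2 .
\]
Here $\omega=\cos\theta\,dp_1+\sin\theta\,dp_2-\varepsilon\,d\theta$, and $(\nabla_w\omega)(w)=w_1w_2$ for $w=w_1g_1+w_2g_2$. The system is rigid everywhere, so all its topological equivalences are smooth and locally mechanical. It is also flat \cite{flmr}, hence dynamically equivalent to two double integrators. Anisotropy therefore cannot be dropped from Corollary \ref{cor:dyn}.

\subsection{Functional moduli of topological equivalence}

The systems $\ddot x=u$, $\ddot y=\dot x^2+e(x,y)$ are rigid everywhere. By Theorem \ref{thm:top}, a topological equivalence between two of them is an MF-transformation. As in Example 1, it satisfies $\ti y=k(y)$ and $d\ti x^2=k'dx^2+k''dy^2$. Comparing ranks gives $k''=0$. Thus two such systems are locally topologically equivalent if and only if, locally,
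\[
\ti e(cx+x_0,\ c^2y+y_0)=c^2e(x,y)
\]
for some constants $c\ne0$, $x_0$, $y_0$. Up to these three parameters, the whole function $e$ is a topological invariant.

\subsection{Finding the configurations}

Let $k=k(z_1,z_2,z_3)$ and consider, around $0\in\mathbb R^4$,
\[
\dot z_1=z_4+z_4^2+k,\qquad \dot z_2=z_3,\qquad \dot z_3=z_4^2+k,\qquad \dot z_4=u .
\]
Write $\partial_i=\partial/\partial z_i$. We have $[\partial_4,[F,\partial_4]]=-2(\partial_1+\partial_3)$, and this field commutes with $\partial_4$. So the axis is $\cV=\spn{\partial_4,\partial_1+\partial_3}$. Its first integrals are $z_1-z_3$ and $z_2$, with velocities $z_4$ and $z_3$, and $\Delta=z_3(\partial_1+\partial_3)+z_4\partial_4$. Conditions (FM1), (FM2) and (FM4) hold. By (FM3), the system is feedback equivalent to a mechanical one if and only if
\[
k=k_0(z_1-z_3,z_2)+z_3^2\,k_2(z_1-z_3,z_2)
\]
for some functions $k_0,k_2$. Thus $k=z_1-z_3$ gives a mechanical system, while $k=z_1$ does not.

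\subsection{Systems that are not rigid}

Condition \eqref{eq:rigid} is sharp for the systems $\ddot x=u$, $\ddot y=S(\dot x,\dot x)$, where $x\in W$ and $y\in U\ne0$. Suppose that $\tau\ne0$ solves it. Then $S(w,w)$ is a first integral of the vector field $\tau S(w,w)$ on $W$, whose flow is therefore $w\mapsto w+t\,\tau S(w,w)$. Consequently
\[
\ti x=x+\tau\dot y,\qquad \dot{\ti x}=\dot x+\tau S(\dot x,\dot x),\qquad \ti y=y,\qquad \dot{\ti y}=\dot y
\]
is a feedback equivalence of the system with itself, and it is not mechanical.

Rigidity of $S_0$ alone does not suffice either. The system
\[
\ddot x_1=u_1,\quad \ddot x_2=u_2,\quad \ddot x_3=\dot x_1^2,\quad \ddot x_4=\dot x_1\dot x_2,\quad \ddot x_5=\dot x_1\dot x_3,\quad \ddot x_6=\dot x_3^2
\]
is geodesically accessible, and $S_0$ is rigid by Lemma \ref{lem:alg}(c). Yet it is preserved, up to feedback, by $\ti x_2=x_2+2\dot x_5$, $\ti x_4=x_4+\dot x_6$.

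Finally, suppose that an output $h$ satisfies $L_{g_r}h=0$ and $\nabla dh=0$, as the conditions of \cite{io} require when its relative half-degree is at least two. Then $dh$ annihilates every $E_j$, and the system is not rigid.

\section{Conclusions}

For rigid systems, and hence for generic underactuated ones, the division of the state into configurations and velocities is determined by the trajectories. It survives feedback and continuous changes of state, and it can be computed from the brackets of any smooth feedback-equivalent representation. For these systems, topological and feedback classification around points of rigidity reduce to a problem on the configuration manifold.

We have not characterized feedback equivalence to non-rigid mechanical systems, where the structure need not be unique. We also do not know whether geodesic accessibility alone suffices in Theorem \ref{thm:top} when there is a single control, or what happens when time may be rescaled.

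\section{Appendix}

\subsection*{Elliptic regularity}
In Step 3 of the proof of Theorem \ref{thm:top} we used the following standard result, see \cite[Appendix]{besse}. \emph{If $y$ is a $C^1$ solution of a smooth system $\mathcal H(x,y,Dy)=0$, and the linearization at $y$ has injective symbol at $x_0$ for every nonzero real covector, then $y$ is smooth near $x_0$.}

We recall why $C^1$ is enough. The difference quotients $y_h$ are bounded and satisfy $A_h(x)Dy_h=b_h$, with $b_h$ bounded. On a small ball, $A_h$ is uniformly close to a constant $A$ with injective symbol. Apply the estimate $\|D\varphi\|_{L^p}\le C\|AD\varphi\|_{L^p}$, with $p>n$, to a cut-off of $y_h$. It gives $y\in W^{2,p}\subset C^{1,\alpha}$, and Schauder estimates then give smoothness.

\subsection*{Proof of Proposition \ref{prop:gen}}

Put $r_{-1}=0$, $r_0=m$ and $r_{j+1}=\min\{n,\ m+r_j(r_j+1)/2\}$, and let $\kappa$ be the first index with $r_\kappa=n$. Since $S_j$ vanishes on $E_{j-1}\times E_{j-1}$, induction gives $\operatorname{rank}E_j\le r_j$ for every system. We construct one Lagrangian system that is rigid and attains these bounds.

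Fix $j<\kappa$ and set $p=r_{j-1}$, $q=r_j-p$ and $s=r_{j+1}-r_j$. Then $q\ge p$, because $1+p(p+1)/2\ge2p$, and $1\le s\le pq+q(q+1)/2$. In variables $a_1,\ldots,a_p,b_1,\ldots,b_q$, put $\sigma_i=a_ib_i$ for $i\le p$ and $\sigma_i=b_i^2$ for $p<i\le q$. Choose $s$ independent quadratic forms vanishing on $\{b=0\}$ as follows:
\begin{itemize}
\item if $s\le q$, take $\sigma_1,\ldots,\sigma_{s-1}$ and $\sigma_s+\cdots+\sigma_q$;
\item if $q<s\le q+p$, take $\sigma_1,\ldots,\sigma_q,b_1^2,\ldots,b_{s-q}^2$;
\item if $s>q+p$, take $\sigma_1,\ldots,\sigma_q,b_1^2,\ldots,b_p^2$ and further monomials containing some $b_i$.
\end{itemize}
In the first two cases the resulting map is a direct sum of nondegenerate scalar forms and of copies of $(ab,b^2)$. In the third case it satisfies Lemma \ref{lem:alg}(c), as does $(ab,b^2)$. By Lemma \ref{lem:alg} it is rigid in all cases.

Regard this map as defined on the first $r_j$ coordinates of $\mathbb R^n$, with values in the next $s$ coordinates. The sum of these maps over $j$ is a commutative product on $\mathbb R^n$, with structure constants $c^{ab}_d$. Near $0$, define an inertia matrix by
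\[
(M^{-1})^{ab}=\delta^{ab}+\sum_d c^{ab}_dx^d,
\]
and let $X_a=\operatorname{grad}x^a$. The symmetry of Hessians gives Crouch's formula \cite{crouch}
\[
\sy{\operatorname{grad}\varphi}{\operatorname{grad}\chi}=\operatorname{grad}M^{-1}(d\varphi,d\chi),
\]
so $\sy{X_a}{X_b}=\sum_dc^{ab}_dX_d$. The system with $g_r=X_r$, $r\le m$, belongs to class (ii). It has $E_j=\spn{X_1,\ldots,X_{r_j}}$, and its tensors $S_j$ are the chosen rigid maps.

In this system each $X_a$ with $a\le r_j$ is a constant linear combination of iterated symmetric products of the $g_r$, nested at most $j$ times. Form the same combinations for an arbitrary system. Their components are polynomials in a finite jet of $(\Gamma,g)$. Where they are independent, the ranks of the $E_j$ equal $r_j$, and the coefficients of the linear systems \eqref{eq:rigid} in this frame are rational functions of a finite jet. Multiply the determinant of the frame by the numerators of maximal minors that are nonzero for our example. We obtain a polynomial in the jet, nonzero for the example, whose nonvanishing implies rigidity at the point. For class (ii), clearing powers of $\det M$ gives a nonzero polynomial in the jet of $M$.

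In both cases the zero set of the polynomial is a finite union of submanifolds of positive codimension. By Thom's jet transversality theorem, for a residual set of systems its preimage in $Q$ is nowhere dense. \qed

\begin{thebibliography}{99}
\bibitem{bp} L. Baratchart, J.-B. Pomet, On local linearization of control systems, \emph{J. Dyn. Control Syst.} 15 (2009).
\bibitem{besse} A. L. Besse, \emph{Einstein Manifolds}, Springer, 1987.
\bibitem{bullo} F. Bullo, A. D. Lewis, \emph{Geometric Control of Mechanical Systems}, Springer, 2005.
\bibitem{crouch} P. E. Crouch, Geometric structures in systems theory, \emph{IEE Proc. D} 128 (1981).
\bibitem{flmr} M. Fliess, J. L\'evine, P. Martin, P. Rouchon, A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems, \emph{IEEE Trans. Automat. Control} 44 (1999).
\bibitem{mc} T. Mestdag, M. Crampin, Involutive distributions and dynamical systems of second-order type, \emph{Differential Geom. Appl.} 29 (2011).
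\bibitem{nagano} T. Nagano, 1-forms with the exterior derivative of maximal rank, \emph{J. Differential Geom.} 2 (1968).
\bibitem{ns} K. Nomizu, T. Sasaki, \emph{Affine Differential Geometry}, Cambridge University Press, 1994.
\bibitem{tac} M. Nowicki, W. Respondek, Mechanical feedback linearization of single-input mechanical control systems, \emph{IEEE Trans. Automat. Control} 68 (2023); arXiv:2301.00087.
\bibitem{io} M. Nowicki, W. Respondek, Input-output linearization and decoupling of mechanical control systems, \emph{Internat. J. Robust Nonlinear Control} 34 (2024); arXiv:2309.02872.
\bibitem{pomet} J.-B. Pomet, A necessary condition for dynamic equivalence, \emph{SIAM J. Control Optim.} 48 (2009).
\bibitem{rr} S. Ricardo, W. Respondek, When is a control system mechanical?, \emph{J. Geom. Mech.} 2 (2010).
\bibitem{rouchon} P. Rouchon, Necessary condition and genericity of dynamic feedback linearization, \emph{J. Math. Systems Estim. Control} 5 (1995).
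\bibitem{sr} T. Schmoderer, W. Respondek, Conic nonholonomic constraints on surfaces and control systems, \emph{J. Dyn. Control Syst.} 29 (2023).
\bibitem{sluis} W. M. Sluis, A necessary condition for dynamic feedback linearization, \emph{Systems Control Lett.} 21 (1993).
\end{thebibliography}

\end{document}
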